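\documentclass[a4paper,11pt,english]{article}
\usepackage[utf8]{inputenc}
\usepackage{babel,amsmath,amssymb,amsthm,enumitem}
\usepackage[sort]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\usepackage[margin=1.25in]{geometry}
\usepackage[small,bf]{titlesec}
\titlelabel{\thetitle.\hspace{0.5em}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem*{assumptions}{Assumptions}

\DeclareMathOperator{\E}{E}
\newcommand{\s}[2]{\langle #1,#2\rangle}
\renewcommand{\hat}{\widehat}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\El}[1]{\textup{(E$_{#1}$)}}

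\title{The worst-case risk of survival strategies\\in a market with endogenous prices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A survival strategy keeps an agent's share of market wealth away from zero. We
determine how far this share can fall in the discrete-time model of Zhitlukhin
(2021), which combines assets with exogenous prices and short-lived assets with
endogenous prices. For the survival strategy constructed there, the probability
that the share ever drops from $r_0$ to $\ell$ is at most
$(r_0^{-1/2}-1)/(\ell^{-1/2}-1)$. We give an i.i.d.\ market with four assets in
which no strategy guarantees a smaller probability, provided that the agents
move simultaneously. With only one type of assets, the probability is
$O(\ell)$. We also let the payoffs depend on the prices. Under compact convex
portfolio constraints, a strategy that survives against all competitors exists
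when the price elasticity of the payoffs lies in $[-1,1]$. Examples show that
this interval cannot be enlarged at either end.
\end{abstract}

\section{Introduction}

This paper concerns the risk borne by an investor who follows a growth optimal
strategy in competition with others. When prices are exogenous, as in the theory
of \citet{Kelly56} and \citet{Breiman61}, this risk is well understood. The
wealth of any competitor, divided by the wealth of the log-optimal investor, is
a supermartingale. Hence the investor's share of the total wealth falls to a
small level $\ell$ with probability $O(\ell)$; see
\citet{BellCover80,AlgoetCover88,KaratzasKardaras07}. We ask what remains of
this bound when the competitors can move prices.

We work in the model of \citet{Zh21}. Agents divide their wealth between
\emph{exogenous} assets, whose returns are given, and short-lived
\emph{endogenous} assets, whose supply is fixed and whose prices clear the
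market. All agents face the same convex portfolio constraints. Zhitlukhin
constructed a strategy that is log-optimal at the prices it would generate if
everyone used it. He proved that the share $r_t$ of an agent who follows it has
a submartingale logarithm, whatever the others do. So the strategy is
\emph{survival}: $\inf_t r_t>0$ almost surely. For the probability of a fall to
$\ell$, however, this gives only the bound $\ln r_0/\ln\ell$.

Our first main result is that, for the same strategy, $r_t^{-1/2}$ is a
supermartingale. The probability of a fall to $\ell$ is therefore at most
\[
\frac{r_0^{-1/2}-1}{\ell^{-1/2}-1}.
\]
If the market has only exogenous or only endogenous assets, then $r_t^{-1}$ is a
supermartingale, and one might expect the same when both types are present.

Our second main result shows that this is false, and that changing the strategy
does not help. We construct an i.i.d.\ market with two exogenous assets, a call
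option and a put option. In it, the displayed expression is exactly the smallest
probability that an agent can guarantee, for every initial wealth and every
$\ell<r_0$. The agent may know the whole past of the market, but not the
portfolios that the others are choosing at the same moment. The loss that the
competitors inflict is permanent.

Our third main result finds how far the existence theorem itself extends when
the total payoff of an asset responds to the money invested in it. We assume
here that the constraint sets are compact. If the elasticity of the response
lies in $[-\gamma,1]$ with $0\le\gamma\le3$, the exponent $1/2$ becomes
$(1-\gamma)/2$, and this is again sharp. In particular, a strategy that survives
against all competitors exists for elasticities in $[-1,1]$. For each $\gamma>1$
there is a market where no strategy guarantees a survival probability above
$r_0^{(\gamma-1)/2}$, and for $\gamma\le3$ this value is attained. Survival can
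also be impossible when the elasticity exceeds 1.

The closest earlier work is \citet{Zh21}, together with its predecessors
\citet{Amir13}, where all assets are endogenous, and \citet{DZ20}, where a bank
account is added. The model and the equilibrium principle defining the strategy
come from these papers, and each of them proves the submartingale property of
$\ln r_t$. In related models, \citet{ZT25} give necessary and sufficient
conditions for a strategy to be survival, and \citet{Zh20} estimates the
expected time to reach a high level of wealth. We know of no earlier sharp bound
on the lower tail of the share when both types of assets are traded.

Survival strategies for payoffs that depend on the fraction of market wealth
invested in an asset were found by \citet{ETVZ23}, for an affine dependence.
Their setting differs from ours in other respects, and we do not claim to cover
it. That price-taking behavior protects an agent's relative position is an old
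observation in oligopoly theory \citep{Schaffer89,VegaRedondo97}. For the
general background on market selection, see \citet{BlumeEasley92} and the survey
by \citet{EHS16}.

We set up the model in Section~\ref{sec-model}, state the results in
Section~\ref{sec-results}, and prove them in Section~\ref{sec-proofs}.

\section{The model}
\label{sec-model}

\subsection{Notation}
We write $\s xy$ for the scalar product, $|x|=\sum_n|x^n|$ for the $L^1$ norm,
and $e=(1,\ldots,1)$. For a number $x$, let $x^\pm=\max(\pm x,0)$. We use the
conventions $0\cdot\infty=0$ and $1/\infty=0$.

Fix a probability space $(\Omega,\F,\P)$ with a filtration $(\F_t)_{t\ge0}$. The
symbols $\P_t$ and $\E_t$ refer to a regular conditional distribution given
$\F_t$, which is assumed to exist. Quantities known at time $t$ are held
constant under $\P_t$ and $\E_t$. Relations between random variables are meant
almost surely.

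\subsection{Investors and assets}
There are $M\ge2$ agents, $N_1$ exogenous assets and $N_2$ endogenous assets.
Put $N=N_1+N_2$. The gross returns of the exogenous assets form an adapted
sequence $X_t\in(0,\infty)^{N_1}$. Each endogenous asset is issued in unit
supply at time $t$, pays at time $t+1$, and expires.

Agent $m$ starts with non-random wealth $v_0^m>0$. At time $t$ the agent has
wealth $v_t^m$ and chooses a vector of proportions
$h_t^m=(\alpha_t^m,\beta_t^m)$, called a portfolio, from the set
\[
\HH=\{(\alpha,\beta)\in\R^{N_1}\times\R_+^{N_2}:\ \s e\alpha\ge0,\ \s e\alpha+\s e\beta=1\}.
\]
The total wealth and the market portfolio are
\[
W_t=\sum_{m=1}^M v_t^m,\qquad
\bar h_t=(\bar\alpha_t,\bar\beta_t)=\sum_{m=1}^M\frac{v_t^m}{W_t}h_t^m .
\]
Market clearing makes the price of endogenous asset $n$ equal to the money
invested in it, $p_t^n=\bar\beta_t^nW_t$. The asset then pays
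$Y_{t+1}^n(p_t^n,W_t)$, where $Y_{t+1}^n(p,W)\in[0,\infty)$ is measurable with
respect to the product of $\F_{t+1}$ and the Borel $\sigma$-algebra in $p,W>0$.
The gross return of this asset, when it attracts a fraction $b>0$ of the total
wealth, is
\[
Z_{t+1}^n(b)=\frac{Y_{t+1}^n(bW_t,W_t)}{bW_t}.
\]
Let $Z_{t+1}^n(0)\in[0,\infty]$ be the limit as $b\downarrow0$, which exists in
all the markets considered below. For $h=(\alpha,\beta)$ put
\[
R_{t+1}(h)=\bigl(X_{t+1},Z_{t+1}^1(\beta^1),\ldots,Z_{t+1}^{N_2}(\beta^{N_2})\bigr).
\]
Then wealth evolves according to
\begin{equation}
\label{wealth}
v_{t+1}^m=v_t^m\s{h_t^m}{R_{t+1}(\bar h_t)},\qquad
W_{t+1}=W_t\s{\bar h_t}{R_{t+1}(\bar h_t)}.
\end{equation}

In \citet{Zh21} the payoffs do not depend on $p$ and $W$. We call this the case
of \emph{fixed payoffs}. In general, the dependence on the price will be limited
by the following condition, where $\gamma\ge0$.
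\begin{itemize}[leftmargin=3.2em]
\item[\El\gamma] For all $\omega,t,n,W$, the function $Y_t^n(p,W)/p$ is
non-increasing in $p$, and the function $p^\gamma Y_t^n(p,W)$ is non-decreasing
in $p$.
\end{itemize}
For positive smooth payoffs this says that the elasticity
$\partial\ln Y/\partial\ln p$ lies in $[-\gamma,1]$. Fixed payoffs satisfy \El0,
and so do all non-negative concave functions of $p>0$. A negative elasticity
describes crowding, where additional investment lowers the total payoff. Under
\El\gamma, the function $Z_{t+1}^n(b)$ is non-increasing and
$b^{1+\gamma}Z_{t+1}^n(b)$ is non-decreasing. So $Z_{t+1}^n$ is continuous on
$(0,\infty)$, and it is either positive everywhere or identically zero.

A \emph{history} at time $t$ consists of $\omega$, the initial wealth of all
agents, and all their portfolios at times $0,\ldots,t-1$. Let $\G_t^-$ be the
product of $\F_t$ and the Borel $\sigma$-algebra in the remaining variables. A
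\emph{strategy} is a sequence of $\G_t^-$-measurable functions of the history
with values in $\HH$. Only histories with non-negative individual wealth and
$W_t>0$ need to be considered, since zero total wealth stays zero forever.

\begin{remark}
\label{rem-simultaneous}
Thus the agents have the same information and move simultaneously.
\citet{Zh21} also admits strategies that see the current portfolios of the
others, although his survival strategy does not use them. Our upper bounds hold
against such competitors too, because the proofs need only that their portfolios
are adapted. For lower bounds the restriction on the agent under study is
necessary: an agent who sees the current portfolios can hold their weighted
average and keep a constant share of wealth.
\end{remark}

\subsection{Portfolio constraints}
Every strategy must take values in a non-empty closed convex set
$C_t\subseteq\HH$. This set is common to all agents and is a $\G_t^-$-measurable
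random set (see Section~\ref{sec-aux}). If $\beta^n=0$ for all portfolios in
$C_t$, we call asset $n$ unavailable and redefine $Z_{t+1}^n\equiv0$, which does
not change \eqref{wealth}.

\begin{assumptions}
The following conditions are imposed throughout, for every $t$ and every
history.
\begin{enumerate}[label=(A.\arabic*),leftmargin=*,itemsep=0.25em,topsep=0.25em]
\item\label{A1} $\P_t(\s\alpha{X_{t+1}}\ge0)=1$ for all $(\alpha,\beta)\in C_t$.
\item\label{A2} There is $h^\circ\in C_t$ with
$\P_t(\s{h^\circ}{R_{t+1}(h^\circ)}>0)=1$.
\end{enumerate}
\end{assumptions}

The first condition rules out negative wealth, and the second makes it possible
to keep wealth positive. For fixed payoffs they are the assumptions with the
same numbers in \citet{Zh21}, so his markets are among ours.

\section{Main results}
\label{sec-results}

\subsection{Survival and equilibrium strategies}
We follow agent 1, whose share of wealth is $r_t=v_t^1/W_t$, with $r_t=0$ if
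$W_t=0$. Note that $0<r_0<1$.

\begin{definition}
A strategy of agent 1 is \emph{survival} if $\inf_t r_t>0$ a.s.\ for every
initial wealth and all strategies of the other agents. For given initial wealth
and $0\le\ell<r_0$, the \emph{minimax probability of a fall to $\ell$} is
\[
\Pi(\ell)=\inf\,\sup\,\P\Bigl(\inf_{t\ge0}r_t\le\ell\Bigr),
\]
where the outer infimum is over the strategies of agent 1 and the supremum is
over the strategies of the others.
\end{definition}

\begin{definition}
A strategy $\hat h$ is an \emph{equilibrium strategy} if for every $t$ and every
history, $\P_t$-a.s.\ the vector $R_{t+1}(\hat h_t)$ is finite and
$\s{\hat h_t}{R_{t+1}(\hat h_t)}>0$, and
\begin{equation}
\label{equilibrium}
\E_t\frac{\s h{R_{t+1}(\hat h_t)}}{\s{\hat h_t}{R_{t+1}(\hat h_t)}}\le1
\quad\text{for all }h\in C_t .
\end{equation}
\end{definition}

Inequality \eqref{equilibrium} says that $\hat h_t$ is growth optimal at the
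prices that would prevail if the whole market held it. The strategy of
\citet{Zh21} is an equilibrium strategy in his model: \eqref{equilibrium} is his
Theorem~2, and the positivity and finiteness are contained in his Lemmas~2
and~3. For price-dependent payoffs we have the following existence result. It
does not need the product and cone structure of $C_t$ assumed in that paper.

\begin{proposition}
\label{prop-existence}
If \El\gamma\ holds for some $\gamma\ge0$ and the sets $C_t$ are compact, then
an equilibrium strategy exists.
\end{proposition}

\subsection{The guarantee of an equilibrium strategy}
For $\gamma>-1$ define
\[
g_\gamma(x)=\int_1^x s^{-(1+\gamma)/2}\,ds,\quad x>0,\qquad
\Psi_\gamma(r)=g_\gamma(1/r),\quad 0<r\le1 .
\]
Explicitly,
\[
\Psi_\gamma(r)=\frac{2}{1-\gamma}\bigl(r^{-(1-\gamma)/2}-1\bigr)\ \text{ for }\gamma\ne1,
\qquad \Psi_1(r)=-\ln r .
\]
This function is strictly decreasing and vanishes at $r=1$. Its limit
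$\Psi_\gamma(0)$ is infinite for $\gamma\le1$ and equals $2/(\gamma-1)$ for
$\gamma>1$.

\begin{theorem}
\label{th-upper}
Suppose \El\gamma\ holds with $0\le\gamma\le3$, and agent 1 uses an equilibrium
strategy. Then, for any initial wealth and any strategies of the other agents,
$r_t>0$ for all $t$ and $\Psi_\gamma(r_t)$ is a supermartingale. Consequently,
\begin{equation}
\label{upper}
\P\Bigl(\inf_{t\ge0}r_t\le\ell\Bigr)\le\frac{\Psi_\gamma(r_0)}{\Psi_\gamma(\ell)},
\qquad 0\le\ell<r_0 .
\end{equation}
\end{theorem}

For comparison, we record what happens with one type of assets. The case $N_2=0$
is the classical num\'eraire property, and the other case is a short consequence
of the Cauchy--Schwarz inequality.

\begin{proposition}
\label{prop-pure}
Suppose that $N_2=0$, or that $N_1=0$ and the payoffs are fixed. If agent 1 uses
an equilibrium strategy, then $1/r_t$ is a supermartingale, and
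$\P(\inf_t r_t\le\ell)\le(r_0^{-1}-1)/(\ell^{-1}-1)$ for $0<\ell<r_0$.
\end{proposition}

\subsection{A market where no strategy does better}
Fix $\gamma\ge0$ and $0<\delta\le1/10$. Let the filtration be generated by
independent random variables $\xi_1,\xi_2,\ldots$, uniformly distributed on
$[-10,-1]\cup[1,10]$. Put
\[
p_*=\frac1{\E|\xi_1|^{-1}}=\frac9{\ln10}\approx3.909,\qquad
F(p)=\min\Bigl\{1+\delta,\ \max\bigl\{1-\delta,\ (p/p_*)^{-\gamma}\bigr\}\Bigr\}.
\]
The market $\M_\gamma$ has two assets of each type, with
\[
X_t^1=\frac12+\frac{\xi_t}{40},\qquad X_t^2=\frac12-\frac{\xi_t}{40},\qquad
Y_t^1(p,W)=\xi_t^+F(p),\qquad Y_t^2(p,W)=\xi_t^-F(p).
\]
The only constraint is the absence of short sales, so $C_t$ is the standard
simplex $\Delta\subset\R^4$. Conditions \ref{A1}, \ref{A2} and \El\gamma\ hold.

For $\gamma=0$ we have $F\equiv1$, and $\M_0$ satisfies all the assumptions of
\citet{Zh21}. Its endogenous assets are a call and a put on the first exogenous
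asset, and we call them options for every $\gamma$. If all amounts at time $t$
are multiplied by $2^t$, then $\M_0$ becomes a market where the exogenous prices
are martingales and the total payoff of the options doubles in scale each
period.

\begin{theorem}
\label{th-lower}
Consider $\M_\gamma$ with any $\gamma\ge0$, any $M\ge2$ and any initial wealth.
For every strategy of agent 1, every $\ell\in[0,r_0)$ and every $\epsilon>0$,
the other agents have strategies such that
\begin{equation}
\label{lower}
\P\Bigl(\limsup_{t\to\infty}r_t\le\ell\Bigr)\ge
\frac{\Psi_\gamma(r_0)}{\Psi_\gamma(\ell)}-\epsilon .
\end{equation}
Hence $\Pi(\ell)=\Psi_\gamma(r_0)/\Psi_\gamma(\ell)$ in $\M_\gamma$ when
$0\le\gamma\le3$.
\end{theorem}

For fixed payoffs the two theorems give a square-root law.

\begin{corollary}
\label{cor-sqrt}
If the payoffs are fixed and agent 1 uses an equilibrium strategy, then
$r_t^{-1/2}$ is a supermartingale. In the market $\M_0$,
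\[
\Pi(\ell)=\frac{r_0^{-1/2}-1}{\ell^{-1/2}-1},\qquad 0<\ell<r_0,
\]
and the equilibrium strategy attains this value for all $\ell$ at once.
Moreover, in $\M_0$, for any $q>1/2$ and any strategy of agent 1, the supremum
of $\E r_t^{-q}$ over $t$ and over the strategies of the others is infinite.
\end{corollary}

For example, if $r_0=1/2$ and $\ell=10^{-4}$, then $\Pi(\ell)$ in $\M_0$ is
about 42 times the bound of Proposition~\ref{prop-pure}.

\begin{remark}
Here is an informal explanation of the square root. Suppose that almost all the
wealth in $\M_0$ is invested in the options. The competitors move some money
from the put to the call, which multiplies the two prices by $1-s$ and $1+s$.
The next wealth of agent 1 is then divided by about $1\pm s$, according to the
sign of $\xi$. At the same time they place a fair bet on this sign through the
exogenous assets, which multiplies the next total wealth by about $1\pm s$.
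Either move alone leaves $1/r_t$ approximately a martingale. Together they
multiply it by $(1\pm s)^2$, so the martingale is $r_t^{-1/2}$.
\end{remark}

\subsection{The range of existence of survival strategies}

\begin{theorem}
\label{th-threshold}
(a) If \El1\ holds and the sets $C_t$ are compact, then a survival strategy
exists. Every equilibrium strategy is survival and makes $\ln r_t$ a
submartingale.

(b) For any $\gamma>1$ the market $\M_\gamma$ has no survival strategy. For any
initial wealth, the best guaranteed probability of survival satisfies
\[
1-\Pi(0)\le r_0^{(\gamma-1)/2},
\]
with equality if $\gamma\le3$.

(c) For any $\epsilon>0$ there is a deterministic market with one asset of each
type, no short sales, and elasticity $\partial\ln Y/\partial\ln p$ in
$[1,1+\epsilon]$, in which $\Pi(0)=1$ whenever $r_0\le1/4$.
\end{theorem}

Since $\delta$ can be arbitrarily small, part (b) shows that survival strategies
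can disappear under a uniformly small perturbation of fixed payoffs. For
$\gamma>3$ we prove only the lower bound \eqref{lower} and do not determine
$\Pi(\ell)$.

\section{Proofs of the main results}
\label{sec-proofs}
Throughout this section, $A=1+\gamma$.

\subsection{Auxiliary results}
\label{sec-aux}
A set-valued map $C$ from a measurable space to $\R^N$ is a \emph{random set} if
the event $\{C\cap U\ne\emptyset\}$ is measurable for each open $U$. A
\emph{Carath\'eodory function} is measurable in the underlying variable and
continuous in $x\in\R^N$. We use three known facts about a non-empty compact
random set $C$ and a real Carath\'eodory function $\phi$.
\begin{enumerate}[label=(M.\arabic*),leftmargin=*,itemsep=0.25em,topsep=0.25em]
\item\label{M1} The function $\max_{x\in C}\phi(x)$ is measurable
\citep[Theorem~18.19]{AB06}.
\item\label{M2} If $\phi$ always has a zero in $C$, then such a zero can be
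chosen measurably \citep[Theorem~18.17]{AB06}.
\item\label{M3} Any sequence of measurable selectors of $C$ has a cluster point
which is itself a measurable selector \citep[Proposition~7]{Zh21}.
\end{enumerate}

The next inequality is the core of Theorem~\ref{th-upper}. In its application,
$x_n$ and $y_n$ are the contributions of an asset to the returns of the agent
and of the market at equilibrium prices, and $\kappa_n$ is the ratio of the
actual return of the asset to its equilibrium return.

\begin{lemma}
\label{lem-key}
Let $0\le\gamma\le3$. Consider finitely many triples $x_n,y_n\ge0$,
$\kappa_n>0$, with $\sum x_n>0$ and $\sum y_n>0$, such that
\begin{equation}
\label{triples}
\begin{aligned}
&\kappa_n\le1\ \text{ and }\ \kappa_ny_n^A\ge x_n^A &&\text{if }y_n\ge x_n,\\
&\kappa_n\ge1\ \text{ and }\ \kappa_ny_n^A\le x_n^A &&\text{if }y_n\le x_n.
\end{aligned}
\end{equation}
Then
\[
g_\gamma\biggl(\frac{\sum\kappa_ny_n}{\sum\kappa_nx_n}\biggr)\le\frac{\sum y_n}{\sum x_n}-1 .
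\]
\end{lemma}

\begin{proof}
Put $m(s)=1+g_\gamma(s)$. This function is increasing and concave, with
$m(1)=m'(1)=1$, so $m(s)\le s$. We first show that
\begin{equation}
\label{tangent}
m(s)\le u+u^{-A}(s-u)\qquad\text{for }u\ge1,\ s>0 .
\end{equation}
Since $m'(s)=s^{-A/2}$, the function $m(s)-u^{-A}s$ is largest at $s=u^2$. At
this point \eqref{tangent} becomes
\[
2\int_1^u q^{-\gamma}dq\le(u-1)(1+u^{-\gamma}),
\]
which is the trapezoid inequality for the convex function $q^{-\gamma}$.

Let $\rho=\sum\kappa_ny_n/\sum\kappa_nx_n$ and $\mu=m(\rho)$. We must prove that
$\sum y_n\ge\mu\sum x_n$, and may assume $\mu>0$. Put $\lambda=1$ if $\rho\ge1$,
and $\lambda=\mu/\rho$ if $\rho<1$. It suffices to prove that each triple
satisfies
\begin{equation}
\label{termwise}
\lambda\kappa(y-\rho x)\le y-\mu x,
\end{equation}
because the left-hand sides sum to zero.

In both cases $0<\lambda\le1$ and $\lambda\rho\ge\mu$, so
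$\lambda(y-\rho x)\le y-\mu x$. If $y$ is not strictly between $x$ and $\rho x$,
then \eqref{triples} gives $(\kappa-1)(y-\rho x)\le0$, and \eqref{termwise}
follows. Otherwise $x>0$, the number $z=y/x$ is strictly between $1$ and $\rho$,
and \eqref{triples} gives $\kappa(z-\rho)\le z^{-A}(z-\rho)$. It remains to
check that
\begin{equation}
\label{scalar}
\lambda z^{-A}(z-\rho)\le z-\mu .
\end{equation}

If $1<z<\rho$, this is \eqref{tangent} with $u=z$ and $s=\rho$. Suppose
$\rho<z<1$ and put $u=1/z$. After multiplication by $z^{A-1}/\mu$, inequality
\eqref{scalar} reads
\[
1/\rho\le u+u^{-A}(1/\mu-u).
\]
By \eqref{tangent} with $s=1/\mu$, it is enough to show that
$m(1/\mu)\ge1/\rho$. For $s\in[\rho,1]$ we have $0<m(s)\le s$, and
\[
\frac{d}{ds}\biggl(m\Bigl(\frac1{m(s)}\Bigr)-\frac1s\biggr)
=\frac1{s^2}\biggl(1-\Bigl(\frac{s}{m(s)}\Bigr)^{2-A/2}\biggr)\le0,
\]
since $A\le4$. The function being differentiated vanishes at $s=1$, so it is
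non-negative at $s=\rho$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop-existence}}
We solve a regularized variational inequality in the manner of \citet{HS66}. The
passage to a measurable cluster point, followed by Fatou's lemma, is borrowed
from \citet{Zh21}.

Fix $t$ and omit the time indices of $C_t$, $X_{t+1}$, $Z_{t+1}$, $R_{t+1}$. Put
$\Lambda=1+|X|+\sum_nZ^n(1)$. For $\epsilon\in\{1,\frac12,\frac13,\ldots\}$ and
$k=(\alpha,\beta)\in\R^N$, let $R_\epsilon(k)$ be the vector with components $X$
and $Z^n(\max(\beta^n,\epsilon))$, and let
\[
V_\epsilon(k)=\E_t\frac{R_\epsilon(k)}{\s k{R_\epsilon(k)}^++\epsilon\Lambda}.
\]
By \El\gamma\ we have $|R_\epsilon(k)|\le\epsilon^{-A}\Lambda$. So the integrand
is bounded, and $V_\epsilon$ is continuous in $k$ and measurable in the history.

Apply Brouwer's theorem to the map sending $k\in C$ to the Euclidean projection
of $k+V_\epsilon(k)$ on $C$. Its fixed points are the zeros in $C$ of
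\[
k\mapsto\max_{h\in C}\s{h-k}{V_\epsilon(k)}.
\]
This is a Carath\'eodory function by \ref{M1}, so by \ref{M2} it has a
measurable zero $h_\epsilon=(\alpha_\epsilon,\beta_\epsilon)\in C$. Write
$D_\epsilon=\s{h_\epsilon}{R_\epsilon(h_\epsilon)}+\epsilon\Lambda$; the
positive part can be dropped by \ref{A1}. Since
$\s{h_\epsilon}{V_\epsilon(h_\epsilon)}\le1$, we obtain
\begin{equation}
\label{approx}
\E_t\frac{\s h{R_\epsilon(h_\epsilon)}}{D_\epsilon}\le1\quad\text{for all }h\in C.
\end{equation}

Let $\hat h=(\hat\alpha,\hat\beta)$ be a measurable cluster point of
$h_\epsilon$, given by \ref{M3}. Fix a history and a subsequence along which
$h_\epsilon\to\hat h$. By averaging $h^\circ$ from \ref{A2} with finitely many
other portfolios in $C$, we may assume that its component $\beta^{\circ,n}$ is
positive for every available asset $n$. Then \eqref{approx} and \ref{A1} give
\[
\E_t\frac{Z^n(\max(\beta_\epsilon^n,\epsilon))}{D_\epsilon}\le\frac1{\beta^{\circ,n}}
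\]
for these assets. Therefore the non-negative random variables
\[
\sigma_\epsilon=\sum_{n:\,\hat\beta^n=0}
\frac{\beta_\epsilon^nZ^n(\max(\beta_\epsilon^n,\epsilon))}{D_\epsilon}
\]
tend to zero in $L^1(\P_t)$, and $\P_t$-a.s.\ along a further subsequence. The
expression $(1-\sigma_\epsilon)D_\epsilon$ contains only those endogenous assets
for which $\hat\beta^n>0$. By continuity it converges to
$D=\s{\hat h}{R(\hat h)}<\infty$. Hence $D_\epsilon\to D$. Also
$R_\epsilon(h_\epsilon)\to R(\hat h)$ in $[0,\infty]^N$.

For $h=h^\circ$ the numerator in \eqref{approx} tends to
$\s{h^\circ}{R(\hat h)}\in(0,\infty]$. By Fatou's lemma, the limit of the ratio
is finite $\P_t$-a.s. Thus $D>0$ and $R(\hat h)$ is finite. Fatou's lemma
applied to \eqref{approx} with an arbitrary $h\in C$ now yields
\eqref{equilibrium}.\qed

\subsection{Proofs of Theorem~\ref{th-upper} and Proposition~\ref{prop-pure}}

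\begin{proof}[Proof of Theorem~\ref{th-upper}]
Assume by induction that $r_t>0$. Then $\bar\beta_t^n\ge r_t\hat\beta_t^n$, so
$\bar\beta_t^n=0$ only if $\hat\beta_t^n=0$. Treat the exogenous assets as a
single triple,
\[
x_0=\s{\hat\alpha_t}{X_{t+1}},\qquad y_0=\s{\bar\alpha_t}{X_{t+1}},\qquad\kappa_0=1 .
\]
Here $x_0,y_0\ge0$ by \ref{A1}, since $\bar h_t\in C_t$ by convexity. Discard
the endogenous assets with $Z_{t+1}^n\equiv0$, and for the others put
\[
x_n=\hat\beta_t^nZ_{t+1}^n(\hat\beta_t^n),\qquad
y_n=\bar\beta_t^nZ_{t+1}^n(\hat\beta_t^n),\qquad
\kappa_n=\frac{Z_{t+1}^n(\bar\beta_t^n)}{Z_{t+1}^n(\hat\beta_t^n)} .
\]
These numbers are finite, $\kappa_n>0$, and \eqref{triples} follows from
\El\gamma. The definition of an equilibrium strategy gives $\sum x_n>0$. By
\eqref{wealth},
\[
v_{t+1}^1=v_t^1\sum\kappa_nx_n>0,\qquad W_{t+1}=W_t\sum\kappa_ny_n\ge v_{t+1}^1 .
\]
So $r_{t+1}>0$, $\sum y_n>0$, and
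$r_t/r_{t+1}=\sum\kappa_ny_n/\sum\kappa_nx_n$. The random variable
\[
U=\frac{\sum y_n}{\sum x_n}
=\frac{\s{\bar h_t}{R_{t+1}(\hat h_t)}}{\s{\hat h_t}{R_{t+1}(\hat h_t)}}
\]
satisfies $\E_tU\le1$ by \eqref{equilibrium}. A linear change of variable in the
integral defining $g_\gamma$ shows that, for any $\gamma>-1$,
\begin{equation}
\label{scaling}
\Psi_\gamma(r')-\Psi_\gamma(r)=r^{(\gamma-1)/2}g_\gamma(r/r'),\qquad r,r'\in(0,1].
\end{equation}
Hence Lemma~\ref{lem-key} gives
\[
0\le\Psi_\gamma(r_{t+1})\le\Psi_\gamma(r_t)+r_t^{(\gamma-1)/2}(U-1).
\]
Taking $\E_t$, we see that $\Psi_\gamma(r_t)$ is a non-negative supermartingale.
The event in \eqref{upper} equals
$\{\sup_t\Psi_\gamma(r_t)\ge\Psi_\gamma(\ell)\}$, so \eqref{upper} is the
maximal inequality for non-negative supermartingales.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-pure}]
Keep the notation of the previous proof. If $N_2=0$, then $r_t/r_{t+1}=U$.
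Suppose $N_1=0$ and the payoffs are fixed. Since $R_{t+1}(\hat h_t)$ is finite,
every asset that was not discarded has $\hat\beta_t^n>0$. So $x_n,y_n>0$ and
$\kappa_n=x_n/y_n$. By the Cauchy--Schwarz inequality,
\[
\frac{r_t}{r_{t+1}}=\frac{\sum x_n}{\sum x_n^2/y_n}\le\frac{\sum y_n}{\sum x_n}=U,
\]
where the sums are over these assets. In both cases $1/r_t-1$ is a non-negative
supermartingale, and the maximal inequality applies.
\end{proof}

\subsection{Proof of Theorem~\ref{th-lower}}
The competitors will turn a bounded function of $r_t$ into a submartingale, up
to a summable error, as in the theory of gambling \citep{DS65}. We show that
they can avoid losing in every position and can gain whenever $W_t$ lies in a
certain interval. We then show that agent 1 cannot keep $W_t$ out of this
interval.

Consider first one period of $\M_\gamma$ with total wealth $W$, and omit time
indices. The variable $\eta=|\xi|$ is uniform on $[1,10]$ and independent of the
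sign of $\xi$. If the market portfolio
$h=(\alpha^1,\alpha^2,\beta^1,\beta^2)\in\Delta$ has $\beta^1,\beta^2>0$, then
the next total wealth is
\begin{equation}
\label{next-wealth}
W\s h{R(h)}=
\begin{cases}
D_1:=c+\eta(F_1+\tau),&\xi>0,\\
D_2:=c+\eta(F_2-\tau),&\xi<0,
\end{cases}
\end{equation}
where
\[
c=\frac{W(\alpha^1+\alpha^2)}2,\qquad \tau=\frac{W(\alpha^1-\alpha^2)}{40},\qquad F_n=F(\beta^nW).
\]
Both $D_1$ and $D_2$ are positive for all $\eta\in[1,10]$. We call such an $h$
an \emph{equilibrium at $W$} if $\E[\s k{R(h)}/\s h{R(h)}]\le1$ for all
$k\in\Delta$.

\begin{lemma}
\label{lem-equilibria}
Every equilibrium at $W$ has the form $(a,a,b,b)$. If $W>2p_*$, then $a>0$. As
$W\downarrow2p_*$, we have $a\to0$ and $bW\to p_*$, uniformly over the
equilibria.
\end{lemma}

\begin{proof}
For $j=1,\ldots,4$ let $\pi^j=\E[R^j(h)/\s h{R(h)}]$. We have $\pi^j\le1$ and
$\sum_jh^j\pi^j=1$, so $\pi^j=1$ whenever $h^j>0$. Put $\nu_n=\E(\eta/D_n)$. The
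equalities $\pi^3=\pi^4=1$ and the identity $X^1-X^2=\xi/20$ give
\begin{equation}
\label{foc}
2\beta^n=F_n\nu_n\quad(n=1,2),\qquad \pi^1-\pi^2=\frac W{40}(\nu_1-\nu_2).
\end{equation}
Suppose $\beta^1>\beta^2$. Then $F_1\le F_2$, and \eqref{foc} yields
$\nu_1>\nu_2$ and $\pi^2<\pi^1\le1$. Hence $\alpha^2=0$ and $\tau\ge0$. It
follows that
\[
D_1/F_1\ge c/F_1+\eta\ge c/F_2+\eta\ge D_2/F_2 .
\]
Thus $F_1\nu_1\le F_2\nu_2$, which contradicts $\beta^1>\beta^2$. By symmetry,
$\beta^1=\beta^2$. Then $F_1=F_2$ and $\nu_1=\nu_2$, which forces $\tau=0$. So
$h=(a,a,b,b)$ with $a+b=1/2$, and
\[
\pi^1=\frac W2\,\E\frac1{aW+\eta F(bW)} .
\]

Let $W>2p_*$. If $a=0$, then $F(bW)\le1$ and $\pi^1\ge W/(2p_*)>1$, which is
impossible. Hence $a>0$ and $\pi^1=1$. Any limit point $(a,b)$ of equilibria as
$W\downarrow2p_*$ therefore satisfies
\[
p_*\E\frac1{2ap_*+\eta F(2bp_*)}=1 .
\]
Here $F(2bp_*)\ge1$, while $p_*\E\eta^{-1}=1$. So $a=0$ and $b=1/2$.
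\end{proof}

Fix $\gamma'\in(-1,\gamma)$ and $\ell\in[0,1)$ such that
$\Psi_{\gamma'}(\ell)<\infty$, and put
\[
f(r)=\min\{1,\ \Psi_{\gamma'}(r)/\Psi_{\gamma'}(\ell)\},\qquad r\in[0,1].
\]
This function is continuous, equals 1 on $[0,\ell]$, and decreases strictly from
1 to 0 on $[\ell,1]$. Let $\Delta^\circ$ consist of the points of $\Delta$ with
positive coordinates. Suppose agent 1 has share $r\in[0,1)$ and holds
$h\in\Delta$, while all the others hold $k\in\Delta^\circ$. Then the market
portfolio and the next share are
\[
\bar h=rh+(1-r)k,\qquad r'=r\,\frac{\s h{R(\bar h)}}{\s{\bar h}{R(\bar h)}}\in[0,1).
\]
Define
\[
G(r,W,h,k)=\E f(r')-f(r),\qquad \Gamma(r,W,h)=\sup_{k\in\Delta^\circ}G(r,W,h,k).
\]
By bounded convergence $G$ is continuous, so $\Gamma$ is lower semicontinuous on
$[0,1)\times(0,\infty)\times\Delta$.

\begin{lemma}
\label{lem-gain}
We have $\Gamma\ge0$ everywhere. There is a compact interval $J\subset[7,8]$ of
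positive length such that $\Gamma>0$ on $(\ell,1)\times J\times\Delta$.
\end{lemma}

\begin{proof}
If $r=0$, then $G=0$. Assume $r>0$.

Suppose first that $h$ omits at least one option. Take $k=(1-s)h+se/4$ and let
$s\downarrow0$. On the event where an omitted option pays,
\[
r'\to r\,\frac{\s\alpha X}{\s\alpha X+\eta F(0+)/W}<r .
\]
On the complementary event, $r'\to r$. Hence the limit of $G$ is non-negative,
and it is positive if $r>\ell$.

From now on let $\beta^1,\beta^2>0$. Then $G(r,W,h,\cdot)$ is defined and
continuous on the whole of $\Delta$, so the supremum defining $\Gamma$ may be
taken over $\Delta$. The choice $k=h$ shows that $\Gamma\ge0$.

Let $r>\ell$, and let $d$ be a vector such that $h+sd\in\Delta$ for small $s>0$.
The portfolio $k=h+sd/(1-r)$ produces $\bar h=h+sd$ and
\begin{equation}
\label{rho}
\rho(s):=\frac r{r'}=1+s\,\frac{\s d{R(h+sd)}}{\s h{R(h+sd)}} .
\end{equation}
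As $s\to0$, the last fraction converges to a bounded limit, uniformly in $\xi$.
So $r'>\ell$ for small $s$, and by \eqref{scaling} the sign of $G$ is that of
$\E g_{\gamma'}(\rho(s))$. We will use the expansion
\begin{equation}
\label{taylor}
g_{\gamma'}(1+x)=x-\frac{1+\gamma'}4x^2+O(|x|^3).
\end{equation}

If $h$ is not an equilibrium at $W$, there is $k_0\in\Delta$ such that
$d=k_0-h$ satisfies $\E[\s d{R(h)}/\s h{R(h)}]>0$. Then \eqref{rho} and
\eqref{taylor} give $G>0$ for small $s$.

It remains to treat an equilibrium $h=(a,a,b,b)$. Let $W$ exceed $2p_*$ by a
small amount. By Lemma~\ref{lem-equilibria}, we have $a>0$, and
$F(p)=(p/p_*)^{-\gamma}$ for $p$ near $bW$. Put
\[
\theta=\frac{20F(bW)}W,\qquad d=(\theta,-\theta,b,-b),\qquad
B=\frac{\eta F(bW)}W,\qquad w=\frac B{a+B}.
\]
The direction $d$ is admissible because $a,b>0$. For small $s$,
\[
\s h{R(h+sd)}=a+B(1\pm s)^{-A},\qquad
\s d{R(h+sd)}=\pm B\bigl(1+(1\pm s)^{-A}\bigr),
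\]
where $\pm$ is the sign of $\xi$. Therefore, uniformly in $\xi$,
\[
\rho(s)=1\pm s\,\frac{w\bigl(1+(1\pm s)^{-A}\bigr)}{1-w+w(1\pm s)^{-A}}
=1\pm2ws+Aw(2w-1)s^2+O(s^3).
\]
The sign is symmetric and independent of $w$, so \eqref{taylor} gives
\[
\E g_{\gamma'}(\rho(s))=s^2\E\bigl[(1+\gamma)w(2w-1)-(1+\gamma')w^2\bigr]+O(s^3).
\]
As $W\downarrow2p_*$, Lemma~\ref{lem-equilibria} shows that $w\to1$, uniformly
in $\eta$ and over the equilibria. The coefficient of $s^2$ thus tends to
$\gamma-\gamma'>0$. Hence there is $\epsilon_0>0$ such that $\Gamma(r,W,h)>0$
for all $r\in(\ell,1)$, all $W\in(2p_*,2p_*+\epsilon_0]$ and all equilibria $h$
at $W$. Since $7<2p_*<8$, we can decrease $\epsilon_0$ if necessary and take
$J=[2p_*+\epsilon_0/2,\,2p_*+\epsilon_0]$.
\end{proof}

\begin{lemma}
\label{lem-recurrence}
If both options have positive prices at all times, then almost surely
$W_t\in J$ for infinitely many $t$.
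\end{lemma}

\begin{proof}
Apply \eqref{next-wealth} to $\bar h_t$. It gives
\[
W_{t+1}=c_t+\sigma_{t+1}|\xi_{t+1}|,\qquad 0\le c_t\le\frac{W_t}2,\qquad
|\sigma_{t+1}-1|\le\frac1{10}+\frac{W_t}{40},
\]
where $c_t$ and $\sigma_{t+1}$ are determined by $\F_t$ and the sign of
$\xi_{t+1}$. In particular $W_{t+1}\le\frac34W_t+11$, so $W_t\le\max(W_0,44)$
for all $t$.

If $|\xi_{t+1}|\le3/2$, which has probability $1/18$, then
$W_{t+1}\le\frac{43}{80}W_t+\frac{33}{20}$. The fixed point of this affine map
is less than 4. So there is a non-random $j$ such that any $j$ consecutive steps
of this kind bring the total wealth to at most 4.

If $W_t\le4$, then $c_t\in[0,2]$ and $\sigma_{t+1}\in[0.8,1.2]$. Given $\F_t$
and the sign of $\xi_{t+1}$, the variable $W_{t+1}$ is then uniform on an
interval that contains $[7,8]$ and has length less than 11. Writing $|J|$ for
the length of $J$, we conclude that for every $t$
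\[
\P_t(W_{t+j+1}\in J)\ge18^{-j}|J|/11 .
\]
The claim follows from L\'evy's conditional Borel--Cantelli lemma, applied along
the multiples of $j+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-lower}]
If $\ell=0$ and $\gamma\le1$, then \eqref{lower} is trivial. In all other cases
$\Psi_{\gamma'}(\ell)$ is finite for $\gamma'$ close to $\gamma$, and by
continuity we can choose $\gamma'<\gamma$ such that
\begin{equation}
\label{choice}
f(r_0)\ge\Psi_\gamma(r_0)/\Psi_\gamma(\ell)-\epsilon/2 .
\end{equation}

Fix a dense sequence in $\Delta^\circ$. Let $h_t$ be the portfolio that the
strategy of agent 1 prescribes at time $t$, and put
$\Gamma_t=\Gamma(r_t,W_t,h_t)$. Let all the other agents hold the first element
$k$ of the dense sequence for which
\[
G(r_t,W_t,h_t,k)>\Gamma_t-\epsilon2^{-t-2}.
\]
Such an element exists by the continuity of $G$. This defines strategies,
because $r_t$, $W_t$ and $h_t$ are $\G_t^-$-measurable functions of the history.
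By induction, $W_t>0$, $r_t<1$, and both option prices are positive at all
times. On histories with $r_t=1$, which do not occur, the choice is arbitrary.

Since $\xi_{t+1}$ is independent of $\F_t$, the bounded sequence
$S_t=f(r_t)-\epsilon2^{-t-1}$ satisfies
\[
\E_tS_{t+1}\ge S_t+\Gamma_t\ge S_t .
\]
Therefore $f(r_t)$ converges a.s.\ to a limit $f_\infty$, and
\[
\E f_\infty\ge f(r_0)-\epsilon/2,\qquad \E\sum_{t\ge0}\Gamma_t<\infty .
\]

On the event $\{0<f_\infty<1\}$ the share $r_t$ converges to a point of
$(\ell,1)$, so it eventually stays in a compact interval $K\subset(\ell,1)$. By
Lemma~\ref{lem-gain} and lower semicontinuity, $\Gamma$ has a positive minimum
on $K\times J\times\Delta$. Lemma~\ref{lem-recurrence} then gives
$\sum_t\Gamma_t=\infty$ a.s.\ on this event, which must therefore have
probability zero. Thus $f_\infty\in\{0,1\}$, and
\[
\P\Bigl(\limsup_{t\to\infty}r_t\le\ell\Bigr)=\P(f_\infty=1)=\E f_\infty\ge f(r_0)-\epsilon/2 .
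\]
Together with \eqref{choice}, this proves \eqref{lower}. For $\gamma\le3$, the
matching upper bound on $\Pi(\ell)$ is given by Proposition~\ref{prop-existence}
and Theorem~\ref{th-upper}.
\end{proof}

\subsection{Proofs of Corollary~\ref{cor-sqrt} and Theorem~\ref{th-threshold}}

\begin{proof}[Proof of Corollary~\ref{cor-sqrt}]
All the claims but the last are Theorems~\ref{th-upper} and~\ref{th-lower} for
$\gamma=0$, since $\Psi_0(r)=2(r^{-1/2}-1)$. For the last claim, apply
\eqref{lower} with $\epsilon=\Psi_0(r_0)/(2\Psi_0(\ell))$. By Fatou's lemma,
\[
\liminf_{t\to\infty}\E r_t^{-q}\ge\ell^{-q}\,\P\Bigl(\limsup_{t\to\infty}r_t\le\ell\Bigr)
\ge\tfrac12(r_0^{-1/2}-1)\,\ell^{1/2-q}.
\]
The right-hand side tends to infinity as $\ell\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-threshold}]
Part (a) follows from Proposition~\ref{prop-existence} and
Theorem~\ref{th-upper} with $\gamma=1$ and $\ell=0$. Part (b) is
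Theorem~\ref{th-lower} with $\ell=0$, because
$\Psi_\gamma(r_0)/\Psi_\gamma(0)=1-r_0^{(\gamma-1)/2}$ for $\gamma>1$.

For (c), let $X_t=1$ and $Y_t(p,W)=p(1/2+p/W)^\epsilon$. The elasticity lies in
$[1,1+\epsilon]$, and the return of the endogenous asset is
$Z=(1/2+\bar\beta_t)^\epsilon$. Suppose $r_t\le1/4$, and agent 1 invests the
proportion $\beta$ in this asset. If $\beta\le1/2$, let the others invest
everything in it, so that $Z\ge(5/4)^\epsilon$. If $\beta>1/2$, let them invest
nothing in it, so that $Z\le(3/4)^\epsilon$. The ratio $r_t/(1-r_t)$ is
multiplied by $(1-\beta)/Z+\beta$ in the first case and by $1-\beta+\beta Z$ in
the second. Both factors are at most $(1+(4/5)^\epsilon)/2<1$. Hence $r_t$ never
exceeds $1/4$ and tends to zero.
\end{proof}

\small
\setlength{\bibsep}{0.2em plus 0.3em}
\end{document}
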